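\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\m}{\mathsf{m}}
\DeclareMathOperator{\sgn}{sgn}

\title{Lower bounds for the MMD penalty approach to\\
multi-marginal optimal transport along a chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nakano and Saito compute multi-marginal Monge maps by replacing the marginal constraints with maximum mean discrepancy (MMD) penalties, and they prove that the marginals converge.
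We study how well the maps themselves are recovered for the chain cost $\sum_j|x_j-x_{j+1}|^2$ used in their experiments, when the $N$ marginals have bounded densities on a ball in dimension $d\ge2$.
For every bounded continuous kernel that metrizes weak convergence, and for sufficiently large weights, the worst-case $L^2$ error of the $k$-th map of an $\varepsilon$-optimal solution has exact order $\varepsilon^{1/(2k)}$.
For the Gaussian kernel of unit bandwidth, weights doubly exponential in $N$ suffice for a fixed accuracy. In the worst case they are also necessary, even if the penalized problem is solved exactly.
The lower bounds hold once the density bound exceeds a constant depending only on $d$.
\end{abstract}

\section{Introduction}\label{sec:1}

This paper determines limits on the accuracy of a penalty method for the multi-marginal Monge problem.
Given probability measures $\mu_1,\ldots,\mu_N$ on $\R^d$, the problem is to minimize
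\begin{equation}\label{eq:monge}
 M(T)=\int_{\R^d}c(T_1(x),\ldots,T_N(x))\,\mu_1(dx)
\end{equation}
over tuples of Borel maps with $T_1(x)=x$ and $T_i\sharp\mu_1=\mu_i$.
Nakano and Saito \cite{NS} minimize instead
\begin{equation}\label{eq:pen}
 M_\lambda(T)=M(T)+\sum_{i=2}^N\lambda_i\,\gamma_K(T_i\sharp\mu_1,\mu_i)^2
\end{equation}
over neural networks, where $\gamma_K$ is the maximum mean discrepancy (MMD) of a kernel $K$.
For the all-pairs cost $\sum_{i<j}|x_i-x_j|^2$ they show that the penalty term of an $\varepsilon$-optimal network tends to zero as $\varepsilon\to0$ and $\lambda_i\to\infty$.
Their theorem makes no claim about the transport cost or the maps.
For $N=2$, convergence of the cost is proved in \cite{SN}, without a rate.

The experiments in \cite{NS} use the Gaussian kernel and, with $N=3$, the \emph{chain cost}
\begin{equation}\label{eq:chain}
 c(x_1,\ldots,x_N)=\sum_{j=1}^{N-1}|x_j-x_{j+1}|^2 .
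\end{equation}
We use this cost throughout. The $k$-th optimal map $T_k^*$ is then a composition of $k-1$ Brenier maps, and the question is how much such a composition can amplify an error.

The case of one Brenier map is well understood.
For a bounded source density and compact supports, M\'erigot \cite{Mer} proved stability with the sharp H\"older exponent $1/4$. See \cite{CPP,Ford,Ruan} for related error bounds.
Han and Zhu \cite{HZ} obtain the same exponent for multi-marginal maps with the barycentric, that is, all-pairs, cost under perturbations of the marginals. They also discuss which pairwise interactions their method covers.
The closest result on compositions is due to Carlier, Delalande and M\'erigot \cite{CDM1}: pushing forward by one Brenier map is $1/3$-H\"older in $W_2$ near a measure of bounded density, and $1/3$ is sharp.
Iterating that estimate divides the exponent by three at each link.

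We show that the true loss along a chain is much smaller, but is unavoidable.
For marginals with bounded densities on the unit ball, our results are as follows.
\begin{enumerate}
\item[(i)] If $K$ is bounded and continuous, $\gamma_K$ metrizes weak convergence, and the weights are large enough in terms of $\varepsilon$, then every $\varepsilon$-optimal tuple satisfies $\|T_k-T_k^*\|_{L^2(\mu_1)}\le C\varepsilon^{1/(2k)}$ (Theorem~\ref{thm:1}).
\item[(ii)] For $d\ge2$ and a density bound depending only on $d$, this order is attained for every $k$, every such kernel and all large weights. A single tuple of marginals attains it for all $k$ and $\varepsilon$, up to logarithms (Theorem~\ref{thm:2}).
\item[(iii)] For $K(x,y)=e^{-|x-y|^2}$, $d\ge2$ and large $N$, the \emph{exact} minimizer of \eqref{eq:pen} can have error at least $1/40$ for all weights up to $\exp(2^{N/5})$, with a density bound independent of $N$. Weights $\exp(C^N)$ always suffice (Theorem~\ref{thm:3}).
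\end{enumerate}
For $k=2$ the exponent is the known $1/4$, and for $k=3$ our lower bound is a variant of \cite[Example~1.4]{CDM1}.
To our knowledge, the upper bound for $k\ge3$, the lower bound for $k\ge4$, and (iii) are new.

The reason for the exponent is the following. Outside a set of mass $O(1/t)$, one Brenier map stretches distances by at most $t$. We prove that each further map in a composition contributes only a factor $\sqrt t$, and we construct marginals for which each of them does contribute this factor.

Section~\ref{sec:2} collects the facts on kernels that we need.
Section~\ref{sec:3} constructs the two families of examples.
The theorems are stated and proved in Section~\ref{sec:4}.

\section{Hilbert space embeddings and the Wasserstein distance}\label{sec:2}

Write $B$ for the closed unit ball of $\R^d$, $P$ for the nearest-point projection onto $B$, and $|A|$ for the Lebesgue measure of a set $A$.
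For $\Lambda\ge1$, let $\cP_\Lambda$ be the set of probability measures on $B$ with density at most $\Lambda/|B|$.

Let $K$ be a bounded continuous positive definite kernel on $\R^d$, with reproducing kernel Hilbert space $\cH$.
Put $\m(\nu)=\int K(\cdot,x)\,\nu(dx)$, so that $\int f\,d\nu=\langle f,\m(\nu)\rangle_\cH$ for $f\in\cH$. Then
\begin{equation}\label{eq:mmd}
 \gamma_K(\mu,\nu)^2=\|\m(\mu)-\m(\nu)\|_\cH^2=\iint K(x,y)\,(\mu-\nu)(dx)\,(\mu-\nu)(dy);
\end{equation}
see \cite{Sri}. We compare $\gamma_K$ with the $1$-Wasserstein distance through
\[
 \omega_K(t)=\sup\{W_1(P\sharp\nu,\mu):\ \mu\in\cP(B),\ \nu\in\cP(\R^d),\ \gamma_K(\mu,\nu)\le t\}.
\]
By the \emph{Gaussian kernel} we always mean $e^{-|x-y|^2}$.
Estimates of the following kind are standard; compare \cite{VG}.

\begin{lem}\label{lem:omega}
If $\gamma_K$ metrizes weak convergence, then $\omega_K(t)\to0$ as $t\to0$.
For $0<t\le1/2$, the Gaussian kernel satisfies $\omega_K(t)\le C_d(\log(1/t))^{-1/2}$, and a Mat\'ern kernel with $\cH=H^s(\R^d)$, $s\ge1$, satisfies $\omega_K(t)\le C_Kt^{1/s}$.
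\end{lem}

\begin{proof}
Suppose that $\mu^n\in\cP(B)$ and $\gamma_K(\mu^n,\nu^n)\to0$. Along a subsequence, $\mu^n$ has a weak limit in $\cP(B)$. The measures $\nu^n$ and $P\sharp\nu^n$ have the same limit, so $W_1(P\sharp\nu^n,\mu^n)\to0$. This gives the first claim.

By Kantorovich--Rubinstein duality, $W_1(P\sharp\nu,\mu)=\int f\,d\mu-\int f\circ P\,d\nu$ for a $1$-Lipschitz $f:B\to[0,2]$.
The function $g=(f\circ P-\operatorname{dist}(\cdot,B))_+$ is $2$-Lipschitz and supported in $3B$. It equals $f$ on $B$ and is at most $f\circ P$.
Fix a real Schwartz function $\chi$ of integral one whose Fourier transform is supported in $B$, and put $g_u=g*u^{-d}\chi(\cdot/u)$. Then
\[
 W_1(P\sharp\nu,\mu)\le\int g\,d(\mu-\nu)\le Cu+t\|g_u\|_\cH .
\]
In the Gaussian case, $\|g_u\|_\cH^2=C\int|\hat g_u(\xi)|^2e^{|\xi|^2/4}d\xi\le Ce^{1/(4u^2)}$ (see \cite[Chapter~10]{Wen}), and we take $u=(\log(1/t))^{-1/2}$.
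In the Mat\'ern case, $\|g_u\|_\cH\le Cu^{1-s}$ for $u\le1$, and we take $u=t^{1/s}$.
\end{proof}

For the Gaussian kernel, differentiating the reproducing formula gives
\begin{equation}\label{eq:deriv}
 |f|\le\|f\|_\cH,\qquad|\nabla f|\le\sqrt2\,\|f\|_\cH,\qquad\|D^2f\|_{\rm op}\le\sqrt{12}\,\|f\|_\cH .
\end{equation}

\section{Chains of Brenier maps and examples}\label{sec:3}

\subsection{Chains of Brenier maps}\label{sec:3.1}

For a convex function $\varphi$ with Legendre transform $\varphi^*$, let
\[
 s_\varphi(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\in[0,\infty].
\]
This gap vanishes exactly when $y\in\partial\varphi(x)$.
We shall also use the convex $1$-Lipschitz function $h$ given by $h(x)=|x|^2/2$ on $B$ and $h(x)=|x|-1/2$ outside $B$.

Let $\mu_1,\ldots,\mu_N\in\cP_\Lambda$.
By Brenier's theorem \cite[Theorem~2.12]{Vil}, there is a $\mu_j$-a.e.\ unique gradient of a convex function, $S_j=\nabla\varphi_j$, with $S_j\sharp\mu_j=\mu_{j+1}$.
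We can take $\varphi_j$ to be $1$-Lipschitz on $\R^d$. Put
\[
 s_j=s_{\varphi_j},\qquad T_k^*=S_{k-1}\circ\cdots\circ S_1 .
\]
Expanding the squares shows that any random variables $Y_j\sim\mu_j$ satisfy
\begin{equation}\label{eq:gap}
 \E\,c(Y_1,\ldots,Y_N)-M(T^*)=2\sum_{j=1}^{N-1}\E\,s_j(Y_j,Y_{j+1}).
\end{equation}
Hence $T^*$ is the unique solution of \eqref{eq:monge}.

In the examples we choose the maps first.
A map $S$ is \emph{cyclically monotone} if $S(x)\in\partial\varphi(x)$ on its domain for some convex $\varphi$.
If $|S|\le r$, then $\varphi$ can be taken $r$-Lipschitz: replace it by the supremum of its supporting affine functions with slopes $S(x)$.

A \emph{cascade of length $m$} consists of absolutely continuous finite measures $\nu_1,\ldots,\nu_{m+1}$ on $B$ and cyclically monotone maps $S_j$, defined $\nu_j$-a.e., with $S_j\sharp\nu_j=\nu_{j+1}$.
We write $F_k=S_{k-1}\circ\cdots\circ S_1$. After the mass is normalized, the $S_j$ are the Brenier maps and $F_k=T_k^*$.
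The \emph{copy} of a cascade under a similarity $g$ of ratio $r$ has the maps $gS_jg^{-1}$ and the measures $r^dg\sharp\nu_j$.
Copying preserves cyclic monotonicity and density bounds. Well separated copies can be combined.

\begin{lem}\label{lem:glue}
Let $B_i=p_i+r_iB$ be at most countably many balls with $|p_i-p_l|\ge4\max(r_i,r_l)$ for $i\ne l$.
If each $S^i$ is a cyclically monotone map from a subset of $B_i$ into $B_i$, then the union of the $S^i$ is cyclically monotone.
\end{lem}

\begin{proof}
Write $S^i(x)-p_i\in\partial u_i(x)$, where $u_i$ is convex, $r_i$-Lipschitz and zero at $p_i$. Put $\Phi_i(x)=p_i\cdot x-|p_i|^2/2+u_i(x)$.
Let $x\in B_i$, $l\ne i$ and $r=\max(r_i,r_l)$. Then $a=|x-p_i|\le r$ and $b=|x-p_l|\ge3r$, so
\[
 \Phi_i(x)-\Phi_l(x)\ge\tfrac12(b^2-a^2)-r(a+b)\ge0 .
\]
Thus $\Phi=\sup_l\Phi_l$ agrees with $\Phi_i$ at $x$, and $S^i(x)\in\partial\Phi_i(x)\subset\partial\Phi(x)$.
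\end{proof}

In the rest of this section, subscripts on points denote coordinates, and $e_1$ is the first coordinate vector.

\subsection{Venetian blinds}\label{sec:3.2}

The first example moves pairs of very close points a unit distance apart.
It repeatedly replaces a thin strip by many shorter tilted strips, in the manner of the Venetian blind constructions of geometric measure theory \cite{Fal}.

\begin{lem}\label{lem:blind}
Let $m\ge0$ and $n\ge2$ be integers, and let $\delta=n^{-2}$.
There are a planar cascade of length $m$, with mass $2^{1-14m}\delta$ and all densities at most $1$, and a $\nu_1$-preserving involution $\tau$, such that for $\nu_1$-a.e.\ $x$:
\begin{enumerate}
\item[\rm(a)] $|x-\tau x|\le2n^{-m-2}$;
\item[\rm(b)] $F_{m+1}(x)$ and $F_{m+1}(\tau x)$ lie in $\{0<|y_1|\le\delta\}$, on opposite sides of $\{y_1=0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $m=0$, take Lebesgue measure on $(-\delta,\delta)\times(-\frac12,\frac12)$ and $\tau x=(-x_1,x_2)$.
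Suppose that the claim holds for $m$.

Step (i). Put $r=1/(8n)$ and $b_i=4ri$.
Take the $n^2$ copies under $x\mapsto(b_i,b_l)+rx$, $0\le i,l<n$, each with its own copy of $\tau$.
They lie in $B$, and by Lemma~\ref{lem:glue} they form one cascade.
The mass is multiplied by $n^2r^2=1/64$, and the distances $|x-\tau x|$ by $r\le1/n$.
The last measure is carried by the strips
\[
 V_i=\{(b_i+r\delta\xi,\,x_2):\ 0<|\xi|\le1,\ |x_2|\le1\}.
\]
The two members of a pair end in the same strip, with opposite signs of $\xi$.

Step (ii). We append a map that gathers these strips into one. Choose convex functions $g_1,g_2$ on $\R$ with
\[
 g_1'(t)=b_i\quad(|t-b_i|<2r),\qquad
 g_2'(b_i+r\delta\xi)=b_i+r(\xi+\sgn\xi)\quad(0<|\xi|\le1).
\]
This is possible because the prescribed derivatives are nondecreasing. The function
\[
 \Phi(x)=g_1(x_1+rx_2)+g_2(x_1)+\tfrac18r^2x_2^2
\]
is convex. On $V_i$ we have $|x_1+rx_2-b_i|<2r$, and therefore
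\[
 \nabla\Phi(x)=\bigl(2b_i+r(\xi+\sgn\xi),\ rb_i+\tfrac14r^2x_2\bigr).
\]
The two coordinates are at most $1-6r$ and $r$ in absolute value, so the image lies in $B$.
The map is injective on $\bigcup_iV_i$, with Jacobian $\delta^{-1}r^2/4=1/256$.
For the linear form $\ell(y)=ry_1-2y_2$ we find
\[
 \ell(\nabla\Phi(x))=r^2\bigl(\xi+\sgn\xi-\tfrac12x_2\bigr).
\]
This has the sign of $\xi$ and does not involve $i$.
Hence every pair is sent to opposite sides of the line $\{\ell=0\}$, within distance $\frac54r^2\le\delta$ of it.
Finally, divide all the measures by $256$, and rotate the whole cascade so that this line becomes $\{y_1=0\}$.
\end{proof}

\begin{prop}\label{prop:blind}
Let $d\ge2$, $2\le k\le N$ and $n\ge2$.
There are a cascade of length $N-1$ in $\R^d$, with densities at most $1$ and mass $c_{d,k}n^{-2}$, where $c_{d,k}>0$ does not depend on $n$, and a $\nu_1$-preserving involution $\tau$, such that $\nu_1$-a.e.
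\[
 (x-\tau x)\cdot(S_1(x)-S_1(\tau x))\le4n^{-2(k-1)},\qquad|F_k(x)-F_k(\tau x)|\ge\tfrac12 .
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:blind} with $m=\max(k-3,0)$.
Append the map $y\mapsto(y+\sgn(y_1)e_1)/2$, which is the gradient of $|y|^2/4+|y_1|/2$, and divide the measures by $4$.
Each pair now ends at distance at least $1$.
If $k=2$, the first inequality follows from (a).
If $k\ge3$, put the identity map in front. The left side of the first inequality is then $|x-\tau x|^2\le4n^{-2(k-1)}$.
Append identity maps to reach length $N-1$.
If $d>2$, take products with Lebesgue measure on the unit ball of $\R^{d-2}$, let all maps fix the new coordinates, and pass to the copy under $x\mapsto x/2$.
\end{proof}

\subsection{A hidden asymmetry}\label{sec:3.3}

In the second example, all marginals but one are symmetric under $x\mapsto-x$, and the remaining one looks symmetric to polynomials of exponentially large degree. Nevertheless, the last optimal map is far from odd.

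\begin{prop}\label{prop:baker}
Let $d\ge2$. There is $\Lambda_d$ such that, for all integers $m\ge1$ and $N\ge4m+3$, there are $\mu_1,\ldots,\mu_N\in\cP_{\Lambda_d}$ with the following properties, where $\mu_j'$ is the image of $\mu_j$ under $x\mapsto-x$:
\begin{enumerate}
\item[\rm(a)] $\mu_j'=\mu_j$ for $j\ne2$;
\item[\rm(b)] $\mu_2$ and $\mu_2'$ have the same moments of degree less than $2^{m-1}$;
\item[\rm(c)] $|T_N^*(x)+T_N^*(-x)|\ge1/16$ for $\mu_1$-a.e.\ $x$.
\end{enumerate}
\end{prop}

\begin{proof}
We work in the plane until the last step.

Step (i). We first turn a pair of small squares about the origin. Rotating pairs are a classical source of instability in optimal transport; see, for example, \cite[Figure~1]{CDM2}. Put
\[
 Q=(-\tfrac12,\tfrac12)^2,\qquad u_\theta=\tfrac14(\cos\theta,\sin\theta),\qquad O_\theta=\{\pm u_\theta+\zeta:\zeta\in Q/16\}.
\]
For $|\theta'-\theta|=\pi/4$, the \emph{turn} $O_\theta\to O_{\theta'}$ is the area-preserving map $\pm u_\theta+\zeta\mapsto\pm u_{\theta'}+\zeta$.
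To see that it is cyclically monotone, write $u=u_\theta$, $v=u_{\theta'}$ and $a=1/16$, and set
\[
 \Phi_\pm(x)=\pm v\cdot x+a^2h((x\mp u)/a).
\]
At $x=u+\zeta$ with $|\zeta|\le a$, we have $\nabla\Phi_+(x)=v+\zeta$. Since $0\le h\le|\cdot|$, we also have
\[
 \Phi_+(x)-\Phi_-(x)\ge2u\cdot v-2a|v|-a(2|u|+a)=\tfrac{\sqrt2}{16}-a-a^2>0 .
\]
The other square is treated symmetrically. So the turn is the gradient of $\max(\Phi_+,\Phi_-)$.

Step (ii). Consider the baker's map of $Q$,
\[
 b(x)=(2x_1\mp\tfrac12,\ \tfrac12x_2\pm\tfrac14),\qquad\pm=\sgn x_1 .
\]
It is an area-preserving bijection up to null sets, and it factors as
$Q\to O_0\to O_{\pi/4}\to O_{\pi/2}\to Q$.
The two middle maps are turns. The first and the last are
\[
 x\mapsto\pm u_0+\bigl(\tfrac18(x_1\mp\tfrac14),\ \tfrac1{16}x_2\bigr),\qquad
 \pm u_{\pi/2}+\zeta\mapsto(16\zeta_1,\ \pm\tfrac14+8\zeta_2).
\]
Both act increasingly on each coordinate separately, so both are cyclically monotone.
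Thus $b^m$ is a composition of $4m$ cyclically monotone maps, and each intermediate density is at most $128$ times the supremum of the initial density.

Divide $Q$ into $4^m$ squares $p+2^{-m}Q$. Since $b$ shifts the binary digits of $x_1+\frac12$,
\begin{equation}\label{eq:digit}
 \bigl(b^m(p+2^{-m}\xi)\bigr)_1=\xi_1,\qquad\xi\in Q .
\end{equation}

Step (iii). Let $\sigma_{p,\theta}$ be the uniform probability measure on $p+2^{-m-1}O_\theta$. Its density is $2^9\cdot4^m$.
Consider the polytope of all $(a_p)\in[-1,1]^{4^m}$ for which
\begin{equation}\label{eq:signed}
 \sum_pa_p\,(\sigma_{p,\pi/4}-\sigma_{p,3\pi/4})
\end{equation}
annihilates the polynomials of degree less than $2^{m-1}$.
It contains $0$ and is cut out of the cube by at most $4^{m-1}$ linear equations.
At an extreme point, at most $4^{m-1}$ coordinates therefore lie in $(-1,1)$.
Fix such a point. Then $Z=\sum_p|a_p|\ge4^m/2$.

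We define two cascades, labelled $+$ and $-$. Both start from $Z^{-1}\sum_p|a_p|\sigma_{p,\pi/2}$, whose density is at most $2^{10}$.
In the square centred at $p$, cascade $+$ uses the copies of the turns
\[
 O_{\pi/2}\to O_{\pi/4}\to O_0\quad\text{if }a_p>0,\qquad
 O_{\pi/2}\to O_{3\pi/4}\to O_\pi\quad\text{if }a_p<0 .
\]
Cascade $-$ makes the opposite choice.
Lemma~\ref{lem:glue} applies with radii $2^{-m-2}$.

The difference $\nu_2^+-\nu_2^-$ is \eqref{eq:signed} divided by $Z$.
Since $O_0=O_\pi$, we have $\nu_3^+=\nu_3^-$.
However, $u_\pi=-u_0$, so $F_3^+(x)$ and $F_3^-(x)$ lie in the same square and differ by $\pm2^{-m-2}e_1$.
Append to both cascades the $4m$ factors of $b^m$, followed by identity maps.
Then $\nu_j^+=\nu_j^-$ for $j\ne2$, and all densities are at most $2^{17}$. By \eqref{eq:digit}, $|F_N^+-F_N^-|\ge1/4$ a.e.

Step (iv). If $d>2$, take products with the uniform law on the ball of radius $1/2$ in $\R^{d-2}$.
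Let $g(x)=e_1/2+x/4$. By Lemma~\ref{lem:glue}, we can combine the copy of cascade $+$ under $g$ with the copy of cascade $-$ under $-g$. This gives
\[
 \mu_j=\tfrac12\,g\sharp\nu_j^++\tfrac12\,(-g)\sharp\nu_j^- ,
\]
with a density bound that depends only on $d$.
The reflection exchanges $\nu_j^+$ and $\nu_j^-$ in this formula, which proves (a) and (b).
At $x=\pm g(y)$ we have $T_N^*(x)+T_N^*(-x)=(F_N^+(y)-F_N^-(y))/4$, which proves (c).
\end{proof}

\section{Convergence results and their sharpness}\label{sec:4}

Let $\|\cdot\|$ denote the norm of $L^2(\mu_1)$. Let $\cL$ be the set of tuples $T$ with $T_1(x)=x$ and $T_i\in L^2(\mu_1;\R^d)$.
Given a class $\cN$ of networks, let $\cN^*$ be the set of such tuples with $T_2,\ldots,T_N\in\cN$.
We use the following conditions.
\begin{enumerate}
\item[(A1)] $\mu_1,\ldots,\mu_N\in\cP_\Lambda$.
\item[(A2)] $K$ is bounded and continuous, and $\gamma_K$ metrizes weak convergence on $\cP(\R^d)$.
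\item[(A3)] $\cN$ consists of continuous maps and is dense in $L^2(\mu;\R^d)$ for every $\mu\in\cP(B)$.
\end{enumerate}

\begin{rem}
Condition (A2) covers every kernel admitted in \cite{NS}. Condition (A3) holds for ReLU networks with a fixed number of hidden layers and unrestricted width.
Condition (A1) is stronger than the assumption on the marginals in \cite{NS}, so our examples satisfy that assumption too.
\end{rem}

Put $M_\lambda^*=\inf_\cL M_\lambda$, and call $T\in\cL$ \emph{$\varepsilon$-optimal} if $M_\lambda(T)\le M_\lambda^*+\varepsilon$.
The functional $M_\lambda$ is continuous on $\cL$. Under (A3), $M_\lambda^*$ is therefore also the infimum over $\cN^*$, and our notion agrees with that of \cite{NS}.
With $\underline\lambda=\min_i\lambda_i$, define
\[
 R(T)=M(T)-M(T^*)+10\sum_{i=2}^NW_1((P\circ T_i)\sharp\mu_1,\mu_i),\qquad
 \beta_\lambda=10N\,\omega_K\bigl(2\sqrt{N/\underline\lambda}\bigr).
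\]
Under (A2), Lemma~\ref{lem:omega} shows that $\beta_\lambda\to0$ as $\underline\lambda\to\infty$.
In all three theorems the cost is \eqref{eq:chain}.

\begin{thm}\label{thm:1}
Suppose that {\rm(A1)} holds. Let $0<\rho\le1$, and let $T\in\cL$ satisfy $R(T)\le\rho$. Then
\begin{equation}\label{eq:upper}
 \|T_k-T_k^*\|\le5\sqrt{kd\Lambda}\;\rho^{1/(2k)},\qquad2\le k\le N .
\end{equation}
If moreover {\rm(A2)} holds and $0\le\varepsilon\le1$, then every $\varepsilon$-optimal $T$ satisfies
\begin{equation}\label{eq:res}
 R(T)\le\varepsilon+\beta_\lambda,\qquad-\beta_\lambda\le M(T)-M(T^*)\le\varepsilon .
\end{equation}
\end{thm}

\begin{thm}\label{thm:2}
Let $d\ge2$ and $\Lambda=8^d$, and suppose that {\rm(A2)} and {\rm(A3)} hold.
There is $c_0=c_0(d,N)>0$ with the following property.
For $2\le k\le N$ and $0<\varepsilon\le1/2$, there are marginals satisfying {\rm(A1)} such that, whenever $\beta_\lambda\le\varepsilon/4$, some $\varepsilon$-optimal $T\in\cN^*$ has
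\begin{equation}\label{eq:lower}
 \|T_k-T_k^*\|\ge c_0\,\varepsilon^{1/(2k)} .
\end{equation}
The marginals do not depend on $K$, $\lambda$ or $\cN$.
If the right side of \eqref{eq:lower} is divided by $(\log(1/\varepsilon))^{d+2}$, they can also be chosen independently of $k$ and $\varepsilon$.
\end{thm}

\begin{thm}\label{thm:3}
Let $K$ be the Gaussian kernel.
Under {\rm(A1)}, $M_\lambda$ has a unique minimizer $T^\lambda\in\cL$, and every minimizing sequence converges to it in $L^2(\mu_1)$.
\begin{enumerate}
\item[\rm(a)] Let $d\ge2$. There are $\Lambda$ and $N_0$, depending only on $d$, such that for every $N\ge N_0$ some marginals satisfying {\rm(A1)} give
\[
 \|T_N^\lambda-T_N^*\|\ge\frac1{40}\qquad\text{whenever }0<\lambda_2,\ldots,\lambda_N\le\exp(2^{N/5}).
\]
\item[\rm(b)] For all $d$, $\Lambda$ and $\alpha\in(0,1]$, there is $C=C(d,\Lambda,\alpha)$ with the following property. If {\rm(A1)} holds, $\underline\lambda\ge\exp(C^N)$ and $0\le\varepsilon\le C^{-N}$, then every $\varepsilon$-optimal $T$ satisfies $\max_k\|T_k-T_k^*\|\le\alpha$.
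\end{enumerate}
\end{thm}

\begin{rem}
By Theorem~\ref{thm:3}, the weight needed in the worst case for a small fixed accuracy satisfies $\log\log\lambda\asymp N$.
Wider networks and better optimization do not remove the error in (a), since they only bring the output closer to $T^\lambda$.
A different kernel does help. For the Mat\'ern kernels of Lemma~\ref{lem:omega}, the proof of (b) shows that $\underline\lambda\ge C^N$ suffices, with $C$ depending also on $K$.
\end{rem}

\begin{rem}
These are worst-case statements, and the examples have discontinuous densities and disconnected supports.
Theorem~\ref{thm:2} shows sharpness in $\varepsilon$. We do not claim that the dependence on $\lambda$ in Theorem~\ref{thm:1} is sharp for fixed $N$.
\end{rem}

\subsection{The upper bound}

The main tool compares the gaps of two consecutive links.
Its proof is a contact-set argument of Alexandrov--Bakelman--Pucci type \cite{CC}. A convex function takes the place of the usual paraboloid, as in the theory of the linearized Monge--Amp\`ere equation \cite{CG}.

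\begin{lem}\label{lem:contact}
Let $\varphi,\psi$ be convex and $1$-Lipschitz on $\R^d$, and let $0<\eta<1$.
Let $G_\eta(\varphi,\psi)$ be the set of $x\in B$ for which there are $y\in\partial\varphi(x)$ and $z\in\partial\psi(y)$ with
\begin{equation}\label{eq:contact}
 \eta\,s_\psi(y',z)\le s_\varphi(x,y')\qquad\text{for all }y'\in\R^d .
\end{equation}
Then $G=G_\eta(\varphi,\psi)$ is closed and $|B\setminus G|\le d\eta|B|$.
\end{lem}

\begin{proof}
For $z\in\partial\psi(y)$ we have $s_\psi(y',z)=\psi(y')-\psi(y)-z\cdot(y'-y)$.
So \eqref{eq:contact} passes to limits in $(x,y,z)\in B^3$, and $G$ is closed.

Step (i). Suppose that $\varphi$ and $\psi$ are smooth, and put $\Psi(x)=x-\eta\nabla\psi(\nabla\varphi(x))$.
We claim that $\Psi(G)\supset(1-\eta)B$.
Let $|p|\le1-\eta$. Since $\varphi^*$ is lower semicontinuous and infinite outside $B$, the function $\varphi^*(y)-\eta\psi(y)-p\cdot y$ has a minimizer $y$.
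Put $z=\nabla\psi(y)$ and $x=p+\eta z\in B$. Minimality gives
\[
 \varphi^*(y')-\varphi^*(y)-x\cdot(y'-y)\ge\eta\,s_\psi(y',z)\ge0\qquad\text{for all }y' .
\]
Hence $x\in\partial\varphi^*(y)$, so $y=\nabla\varphi(x)$ and the left side equals $s_\varphi(x,y')$.
Thus $x\in G$ and $\Psi(x)=p$.

Now let $x\in G$, $H=D^2\varphi(x)$ and $J=D^2\psi(\nabla\varphi(x))$. For $y'=\nabla\varphi(x+t\xi)$, Taylor's formula gives
\[
 s_\varphi(x,y')=\tfrac12t^2\,\xi\cdot H\xi+o(t^2),\qquad s_\psi(y',z)=\tfrac12t^2\,\xi\cdot HJH\xi+o(t^2).
\]
Therefore $\eta HJH\le H$.
The symmetric matrix $\eta H^{1/2}JH^{1/2}$ vanishes on the kernel of $H$, and lies between $0$ and $I$ on the range of $H$. Consequently
\[
 \det D\Psi(x)=\det(I-\eta JH)=\det(I-\eta H^{1/2}JH^{1/2})\in[0,1].
\]
The area formula yields $|G|\ge|\Psi(G)|\ge(1-\eta)^d|B|\ge(1-d\eta)|B|$.

Step (ii). In general, mollify to obtain smooth convex $1$-Lipschitz functions $\varphi_n$ and $\psi_n$ that converge uniformly to $\varphi$ and $\psi$. Then $\varphi_n^*\to\varphi^*$ pointwise.
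Suppose that $x\in G_\eta(\varphi_n,\psi_n)$ for infinitely many $n$. Any limit point $(y,z)$ of the associated pairs satisfies $y\in\partial\varphi(x)$, $z\in\partial\psi(y)$ and \eqref{eq:contact}, so $x\in G$.
By Fatou's lemma, $|G|\ge\limsup_n|G_\eta(\varphi_n,\psi_n)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Step (i). We first replace $T$ by a coupling with the correct marginals, by the usual gluing argument (compare \cite{Ruan}).
Let $w_i=W_1((P\circ T_i)\sharp\mu_1,\mu_i)$ and $w=\sum_iw_i$.
Choose $X=Y_1\sim\mu_1$ and $Y_i\sim\mu_i$ with $\E|Y_i-P(T_i(X))|=w_i$. Put
\[
 \sigma_j=s_j(Y_j,Y_{j+1}),\qquad T_i^\perp=T_i-P\circ T_i,\qquad q=\sum_{j<N}\|T_{j+1}^\perp-T_j^\perp\|^2 .
\]
The projection satisfies $|a-b|^2\ge|Pa-Pb|^2+|(a-Pa)-(b-Pb)|^2$, and $c$ is $8$-Lipschitz in each variable on $B^N$.
Hence $\E\,c(Y)\le M(T)-q+8w$. By \eqref{eq:gap},
\begin{equation}\label{eq:repair}
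 2\sum_j\E\sigma_j+q+2w\le R(T).
\end{equation}
In particular $R\ge0$ on $\cL$. Since $T_1^\perp=0$ on $B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:repair2}
 \bigl(\E|T_k(X)-Y_k|^2\bigr)^{1/2}\le\sqrt{(k-1)q}+\sqrt{2w}\le\sqrt{k\rho}.
\end{equation}

If $T$ is $\varepsilon$-optimal, then $M_\lambda(T)\le M(T^*)+\varepsilon\le4N$.
Each MMD is then at most $2\sqrt{N/\underline\lambda}$, so $10w\le\beta_\lambda$. Together with $R(T)\ge0$, this proves \eqref{eq:res}.

Step (ii). Put $\kappa=d\Lambda$. For $j\le N-2$, define $A_j(x)=\inf\{t>1:x\in G_{1/t}(\varphi_j,\varphi_{j+1})\}$.
For $j\le N-1$, define $a_j$ in the same way from the pair $(\varphi_j,h)$.
These are Borel functions with values in $[1,\infty]$. By Lemma~\ref{lem:contact}, each of them exceeds $t>0$ with $\mu_j$-probability at most $\kappa/t$.
All the marginals are absolutely continuous, so the subgradients in Lemma~\ref{lem:contact} are $\mu_j$-a.e.\ gradients.
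Thus, for $\mu_j$-a.e.\ $x$ and all $y'\in B$,
\begin{align}
 s_{j+1}\bigl(y',S_{j+1}(S_j(x))\bigr)&\le A_j(x)\,s_j(x,y'),\label{eq:A}\\
 |y'-S_j(x)|^2&\le2a_j(x)\,s_j(x,y').\label{eq:a}
\end{align}

We also need an elementary bound on products. If $\xi_1,\ldots,\xi_l\ge1$ are random variables, possibly dependent, with $\PP(\xi_i>t)\le\kappa/t$ for all $t>0$, then
\begin{equation}\label{eq:prod}
 \PP(\xi_1\cdots\xi_l>t^l)\le e\kappa/t .
\end{equation}
Indeed, suppose that this event $E$ has probability $p>0$. Then
\[
 \E[1_E\log\xi_i]\le p\log(\kappa/p)+\int_{\log(\kappa/p)}^\infty\kappa e^{-u}du=p\log(e\kappa/p).
\]
Summing over $i$ gives $lp\log t\le lp\log(e\kappa/p)$, which is \eqref{eq:prod}.

Step (iii). For $j\le l\le k$, let $Z_l^j=S_{l-1}\circ\cdots\circ S_j(Y_j)$, with $Z_j^j=Y_j$.
Then $Z_l^j\sim\mu_l$, $Z_k^1=T_k^*(X)$ and $Z_k^k=Y_k$.
Fix $j<k$ and write $U=Z^j$ and $V=Z^{j+1}$, so that $\sigma_j=s_j(U_j,V_{j+1})$.
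We apply \eqref{eq:A} along the two paths \emph{alternately}:
\begin{align*}
 s_{j+1}(V_{j+1},U_{j+2})&\le A_j(U_j)\,s_j(U_j,V_{j+1}),\\
 s_{j+2}(U_{j+2},V_{j+3})&\le A_{j+1}(V_{j+1})\,s_{j+1}(V_{j+1},U_{j+2}),
\end{align*}
and so on. After $k-1-j$ such steps we reach $s_{k-1}$, and then we apply \eqref{eq:a}. The result is
\[
 |Z_k^j-Z_k^{j+1}|^2\le2\Pi_j\sigma_j ,
\]
where $\Pi_j$ is a product of $k-j$ variables of the kind considered in \eqref{eq:prod}.

Let $t\ge1$. Outside an event of probability at most $(k-1)e\kappa/t$, all the $\Pi_j$ are at most $t^{k-1}$, and hence
$|T_k^*(X)-Y_k|^2\le2(k-1)t^{k-1}\sum_j\sigma_j$.
On that event, $|T_k^*(X)-Y_k|^2\le4$. Using \eqref{eq:repair} and choosing $t=\rho^{-1/k}$, we obtain
\[
 \E|T_k^*(X)-Y_k|^2\le(k-1)\bigl(t^{k-1}\rho+4e\kappa/t\bigr)\le12k\kappa\,\rho^{1/k}.
\]
With \eqref{eq:repair2}, this proves \eqref{eq:upper}.
\end{proof}

\begin{rem}
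The same inequalities show that $T_k^*$ is $t^{k/2}$-Lipschitz outside a set of $\mu_1$-mass $k\kappa/t$.
Take two paths $x_j=T_j^*(x)$ and $x_j'=T_j^*(x')$ along which $a_1$, $A_1,\ldots,A_{k-2}$ and $a_{k-1}$ are at most $t$. Put
\[
 I_j=(x_j-x_j')\cdot(x_{j+1}-x_{j+1}')=s_j(x_j,x_{j+1}')+s_j(x_j',x_{j+1}).
\]
Then \eqref{eq:A} gives $I_{j+1}\le tI_j$, and \eqref{eq:a} gives $I_1\le t|x-x'|^2$ and $|x_k-x_k'|^2\le tI_{k-1}$.
Multiplying the Lipschitz bounds of the separate maps would give only $t^{k-1}$.
\end{rem}

\subsection{Sharpness of the exponent}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Step (i). Let $p_0=-e_1/2$ and $r_0=1/8$. For $i\ge1$, let $p_i=e_1/(2i)$ and $r_i=1/(16i^2)$.
The balls $B_i=p_i+r_iB$ lie in $B$ and satisfy the hypothesis of Lemma~\ref{lem:glue}.
In $B_0$ we place Lebesgue measure with identity maps.
In some of the other balls we place copies, under $x\mapsto p_i+r_ix$, of cascades from Proposition~\ref{prop:blind}.
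The total mass lies between $8^{-d}|B|$ and $|B|$, so the normalized marginals belong to $\cP_{8^d}$.

Suppose that $B_i$ holds the cascade with parameters $(k,n)$. Extend its involution $\tau$ by the identity outside $B_i$, and put
\[
 \tilde T=(\mathrm{id},\,T_2^*\circ\tau,\ldots,T_N^*\circ\tau).
\]
This tuple satisfies all the marginal constraints, and only its first link differs in law from that of $T^*$.
Since $\tau$ is a $\mu_1$-preserving involution,
\begin{gather*}
 M(\tilde T)-M(T^*)=\int(x-\tau x)\cdot(S_1(x)-S_1(\tau x))\,\mu_1(dx)\le C_1n^{-2k},\\
 \|\tilde T_k-T_k^*\|\ge c_1\,i^{-(d+2)}n^{-1},
\end{gather*}
where $C_1\ge1$ and $c_1>0$ depend only on $d$ and $N$.

Step (ii). Given $k$ and $\varepsilon$, let $l\ge1$ be the least integer for which $n=2^l$ satisfies $C_1n^{-2k}\le\varepsilon/2$.
Then $n^{-1}\ge c_2\varepsilon^{1/(2k)}$ and $l\le C_2\log(1/\varepsilon)$, with constants depending only on $d$ and $N$.
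For \eqref{eq:lower}, place this one cascade in $B_1$.
For the last assertion of the theorem, place the cascade with parameters $(k,2^l)$ in the ball of index $i=(l-1)(N-1)+k-1$, simultaneously for all $k$ and $l$, and note that $i\le lN$.
In either case $\tilde T$ satisfies the required lower bound.

Step (iii). By \eqref{eq:res}, $M_\lambda^*\ge M(T^*)-\beta_\lambda$. If $\beta_\lambda\le\varepsilon/4$, it follows that
\[
 M_\lambda(\tilde T)=M(\tilde T)\le M_\lambda^*+3\varepsilon/4 .
\]
By (A3) and the continuity of $M_\lambda$, some $T\in\cN^*$ near $\tilde T$ is $\varepsilon$-optimal and has at least half the error of $\tilde T$.
\end{proof}

\subsection{The size of the weights}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Step (i). We first describe the minimizer. Put $\bar\lambda=\max(1,\lambda_2,\ldots,\lambda_N)$.
For probability measures $\pi$ on $\R^{Nd}$ with marginals $\pi_1=\mu_1,\pi_2,\ldots,\pi_N$, set
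\[
 \mathcal J(\pi)=\int c\,d\pi+\sum_{i=2}^N\lambda_i\gamma_K(\pi_i,\mu_i)^2 .
\]
This functional is convex and weakly lower semicontinuous, and its sublevel sets are tight. So it has a minimizer $\pi$. Put
\[
 f_i=2\lambda_i(\m(\pi_i)-\m(\mu_i)),\qquad W(x_1,\ldots,x_N)=c(x_1,\ldots,x_N)+\sum_{i=2}^Nf_i(x_i).
\]
Since $\gamma_K\le\sqrt2$, we have $\|f_i\|_\cH\le3\bar\lambda$. Differentiating $\mathcal J$ along segments gives
\begin{equation}\label{eq:vi}
 \int W\,d\pi\le\int W\,d\tilde\pi\qquad\text{whenever }\mathcal J(\tilde\pi)<\infty .
\end{equation}

The function $u(x_1)=\frac12\bigl(|x_1|^2-\min W(x_1,\cdot)\bigr)$ is finite, and it is convex as a supremum of affine functions.
Any minimizer $(x_2,\ldots,x_N)$ of $W(x_1,\cdot)$ has $x_2\in\partial u(x_1)$. Its first-order conditions give
\begin{equation}\label{eq:rec}
 x_{j+1}=2x_j-x_{j-1}+\tfrac12\nabla f_j(x_j)\quad(2\le j<N),\qquad
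 x_2=x_1-\tfrac12\sum_{j=2}^N\nabla f_j(x_j).
\end{equation}
Wherever $u$ is differentiable, the minimizer is therefore unique.
It defines a Borel tuple $T^\lambda$ with $T_2^\lambda=\nabla u$, which is bounded on $B$. By \eqref{eq:deriv} and \eqref{eq:rec}, $u$ is $3N\bar\lambda$-Lipschitz on $B$.
Taking $\tilde\pi=T^\lambda\sharp\mu_1$ in \eqref{eq:vi} shows that $\pi=T^\lambda\sharp\mu_1$.

Thus every minimizer of $\mathcal J$ is induced by a map. This applies also to the average of two minimizers, so the minimizer is unique, and $T^\lambda$ is the unique minimizer of $M_\lambda$.
If $T^n$ is a minimizing sequence, then $T^n\sharp\mu_1\to\pi$ weakly. By Lusin's theorem, $T^n\to T^\lambda$ in $\mu_1$-probability.
The penalties converge, so $M(T^n)\to M(T^\lambda)$.
The increments $(T^n_{j+1}-T^n_j)_j$ thus converge in probability and their $L^2$ norms converge. Hence they converge in $L^2$, and so does $T^n$.

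Step (ii). Next we bound the dependence of $T^\lambda$ on $\mu_2$.
Replace $\mu_2$ by another measure $\mu_2'$, mark the resulting objects with primes, and put $\gamma=\gamma_K(\mu_2,\mu_2')$.
Adding the two inequalities \eqref{eq:vi} gives $\sum_i\langle f_i-f_i',\m(\pi_i)-\m(\pi_i')\rangle_\cH\le0$.
By the definition of the $f_i$, this implies
\[
 \sum_{i=2}^N\frac{\|f_i-f_i'\|_\cH^2}{2\lambda_i}\le\gamma\,\|f_2-f_2'\|_\cH .
\]
Hence $\max_i\|f_i-f_i'\|_\cH\le2\bar\lambda\gamma$ and $\|u-u'\|_\infty\le N\bar\lambda\gamma$.

If $v$ is the difference of two convex $L$-Lipschitz functions on an interval, then its derivative is bounded by $2L$ and has variation at most $4L$. Integration by parts gives $\int|\dot v|^2\le8L\|v\|_\infty$.
Apply this to $u-u'$ on the chords of $B$ parallel to the coordinate axes.
With $\epsilon_j=\|T_j^\lambda-(T_j^\lambda)'\|$, we obtain $\epsilon_2\le C_3N\bar\lambda\sqrt\gamma$ for some $C_3=C_3(d,\Lambda)\ge1$.
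From \eqref{eq:rec}, \eqref{eq:deriv} and $\gamma\le\sqrt2$,
\[
 \epsilon_{j+1}\le8\bar\lambda\epsilon_j+\epsilon_{j-1}+2\bar\lambda\sqrt\gamma .
\]
Since $\epsilon_1=0$, induction gives
\begin{equation}\label{eq:stab}
 \epsilon_N\le C_3N(11\bar\lambda)^{N-1}\sqrt\gamma .
\end{equation}

Step (iii). We prove (a). Take the marginals of Proposition~\ref{prop:baker} with $m=\lfloor(N-3)/4\rfloor$, and put $D=2^{m-1}\ge2^{N/4-3}$.
On $B\times B$, the kernel differs from $\sum_{l<D}(-|x-y|^2)^l/l!$ by at most $4^D/D!$.
Each monomial of this polynomial has degree less than $D$ in $x$ or in $y$. By \eqref{eq:mmd} and Proposition~\ref{prop:baker}(b),
\[
 \gamma_K(\mu_2,\mu_2')^2\le4\cdot4^D/D!\le4(4e/D)^D .
\]
If $\bar\lambda\le\exp(2^{N/5})$, then \eqref{eq:stab} yields
\[
 \log\epsilon_N\le\log(2C_3N)+N\bigl(\log11+2^{N/5}\bigr)-\frac D4\log\frac D{4e}.
\]
The right side tends to $-\infty$. So $\epsilon_N\le1/80$ for $N\ge N_0(d)$, uniformly in these weights.

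By Proposition~\ref{prop:baker}(a), replacing $\mu_2$ by $\mu_2'$ is the same as reflecting all the marginals.
The cost and the kernel are invariant under this reflection, so uniqueness gives $(T^\lambda)'(x)=-T^\lambda(-x)$.
Using Proposition~\ref{prop:baker}(c) and the symmetry of $\mu_1$, we conclude that
\[
 \tfrac1{16}\le\|T_N^*+T_N^*(-\,\cdot)\|\le2\|T_N^\lambda-T_N^*\|+\epsilon_N .
\]
This proves (a).

Step (iv). For (b), we need a variant of \eqref{eq:upper} without the factor $\sqrt k$ in its main term.
We use the notation of the proof of Theorem~\ref{thm:1}, and put $X_j=T_j^*(X)$ and $\Delta_j=|X_j-Y_j|$.
Since $s_j(X_j,X_{j+1})=0$,
\[
 s_j(X_j,Y_{j+1})+s_j(Y_j,X_{j+1})=\sigma_j+(X_j-Y_j)\cdot(X_{j+1}-Y_{j+1}).
\]
By \eqref{eq:a}, $\Delta_{j+1}^2\le2a_j(X_j)(\sigma_j+\Delta_j\Delta_{j+1})$. It follows that $\Delta_{j+1}\le2a_j(X_j)(\Delta_j+\sqrt{\sigma_j})$, and so
\[
 \Delta_k\le2^{k-1}\prod_{j<k}a_j(X_j)\sum_{j<k}\sqrt{\sigma_j}.
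\]
Apply \eqref{eq:repair} and \eqref{eq:prod} with $t=\rho^{-1/(2k)}/4$. This gives
\[
 \E\Delta_k^2\le\tfrac12(k-1)(2t)^{2k-2}\rho+4e\kappa/t\le44\kappa\,\rho^{1/(2k)} .
\]
By \eqref{eq:repair2}, whenever $R(T)\le\rho\le1$ we therefore have
\[
 \|T_k-T_k^*\|\le7\sqrt\kappa\,\rho^{1/(4k)}+\sqrt{k\rho}.
\]
For $\rho=(\alpha/(8\sqrt\kappa))^{4N}$, the right side is at most $\alpha$ for every $k\le N$.

Finally, let $C$ be large. If $\underline\lambda\ge\exp(C^N)$, then Lemma~\ref{lem:omega} gives $\beta_\lambda\le C_d'NC^{-N/2}$.
Hence $C=C(d,\Lambda,\alpha)$ can be chosen so that $C^{-N}+\beta_\lambda\le\rho$ for all $N\ge2$, and (b) follows from \eqref{eq:res}.
\end{proof}

\end{document}
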